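# Complete Environment Optimization with Rigid Convex Obstacles in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Environment optimization helps agents navigate by moving the obstacles around them. Its completeness guarantees let the obstacle region take any shape of the same area. Real obstacles are rigid and block one another, and rearranging them in a closed room is PSPACE-hard. We show that for convex obstacles in the plane, all movable and centrally controlled, a thin empty margin along the walls restores completeness.

*Offline*, any two labeled layouts in a square, with $k$ shapes of diameter at most $D$, are joined by a collision-free motion within a margin $O(D\sqrt k)$. This holds for every number and density of obstacles. *Online*, suppose that the obstacles and the agents' start and destination disks are pairwise disjoint. A margin equal to the largest agent radius then lets the agents, one at a time, follow arbitrary polygonal paths through the gaps, however narrow. No obstacle is displaced by more than that radius, and no smaller margin suffices in general. A margin of $b$ radii serves prioritized agents $b$ at a time, at a rate that is asymptotically optimal in the worst case for long paths. The constructions rest on a new geometric fact: disjoint planar convex sets can be thickened and kept apart by continuous translations no longer than the sum of the added thicknesses.

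## I. Introduction

Whether a team of agents can reach its destinations depends on its surroundings as much as on its planner. Where shelves, partitions and pallets can be moved, the surroundings become part of the plan. Gao and Prorok [1] formulated this as *environment optimization* and asked which resources guarantee completeness. For $n$ agents of radius at most $\hat r$, their sufficient conditions are a free area of $2n\hat r$ times the largest travel distance, or the ability to change obstacle area at $2n\hat r$ times the largest speed. They also showed how priorities allocate smaller resources.

These guarantees assume that obstacles can be reshaped at will. As [1, Remark 1] notes, physical obstacles are more restricted. That paper treats rigid obstacles, with limits on displacement and speed, by reinforcement learning and without a completeness guarantee. Rigidity is a serious difficulty. An obstacle that yields to an agent pushes its neighbors, these push theirs, and a chain of wedges might turn a small push into a large one.

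We prove that such amplification can always be avoided among convex bodies in the plane. Our contributions, all for movable convex obstacles in the plane, are the following.

(i) We construct separating directions for disjoint convex sets that are consistent on every triple and vary continuously. They give an explicit policy that removes overlaps without amplifying them (Theorems 5 and 6).

(ii) We show that every layout in a square can be reached from every other within a margin $O(D\sqrt k)$, for $k$ shapes of diameter at most $D$. If each obstacle contains a disk of radius comparable to $D$, a margin sublinear in the side of the square suffices for any number of shapes (Theorem 1, Corollary 1).

(iii) When obstacles, starts and destinations are disjoint, we prove online completeness with margin $\hat r$. For one agent and no walls, we determine the optimal bound on obstacle displacement in every such instance (Theorem 2, Corollary 2).

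(iv) We bound prioritized arrival times in terms of the margin. A family of examples shows that the threshold $\hat r$ is sharp, and that so is the rate of arrivals for long paths (Theorems 3 and 4).

**Related work.** Later work on environment optimization includes differentiable methods for improving safety [2]. On the theoretical side, rearranging rectangles in a rectangle is PSPACE-hard [3], even for dominoes [4], and so is rearranging unit squares in a simple polygon [5]. Hauser [6] introduced planning with minimum constraint displacement. Thomas et al. [7] prove NP-hardness for a planar version that charges for total displacement and lets displaced obstacles overlap.

Positive results usually concern congruent disks with room between them [8], [9]. The closest to ours is that of Farhana, Filtser and Goldshtein [10]. They show that labeled unit disks in a polygon need no room between their non-overlapping starts and targets if these lie one extra radius from the walls, and that this clearance is tight. Theorem 2 establishes the same threshold for convex bodies of arbitrary shapes and sizes.

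Our proofs use two classical facts: dilating the positions of convex bodies separates them [11], and the relation "blocks in a given direction" is acyclic for planar convex sets [12], [13]. The resulting orders are studied in [13], [14], and under rotation of the direction in [15]. Our new step is to show that their natural completions to total orders exchange each pair exactly once per half-turn, as in the allowable sequences of Goodman and Pollack [16], and to convert this into motion. The offline theorem also uses the Hobby–Rice theorem [17].

## II. Problem Formulation

Write $B(x,r)$ for a closed disk and $B(r)=B(0,r)$. Sums of sets are Minkowski sums. Let $\Omega\subseteq\mathbb R^2$ be open and connected. There are $m$ obstacles, each a compact convex set with nonempty interior. There are $n$ agents $A_i$, which are disks of radii $r_i>0$ with starts $s_i$ and destinations $d_i$. Put $\hat r=\max_i r_i$.

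Obstacles and agents are called *bodies*. A planner moves all bodies by continuous translations. A motion is *collision-free* if their interiors stay pairwise disjoint. It has *margin* $W$ if all bodies stay in $\Omega+B(W)$. Walls and immovable objects may lie anywhere outside this set. A *layout* in a square is a placement of the labeled obstacles in the closed square with disjoint interiors. For layouts, $\Omega$ is the interior of the square.

**Problem 1 (Unprioritized).** Find a margin within which any layout can be changed into any other (offline), or within which all agents can reach their destinations while the obstacles yield and return (online).

**Problem 2 (Prioritized).** Given a margin $W$, a speed limit $v$ for all bodies and priorities $\rho_1\ge\dots\ge\rho_n$, find a collision-free motion in which the first arrival time $T_i$ of $A_i$ at $d_i$ is at most $C_i$, with $C_1\le\dots\le C_n$ small.

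Sections III and IV treat these problems. Section V presents the geometric results behind them, whose proofs do not depend on the other sections.

## III. Completeness of Unprioritized System

### A. Offline Environment Optimization

An optimized layout is useful only if the obstacles can be brought into it. Both the initial and the optimized layout may fill the square completely.

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let the obstacles have diameter at most $D$ and be translates of at most $k$ shapes. Then any two layouts in a square are joined by a collision-free motion with margin*
$$cD\sqrt k .$$
*If rotations are allowed in the layouts and the motion, the same holds with shapes counted up to rotation and translation.*

*Proof.* See Appendix A.

The margin depends neither on the size of the square nor on $m$. For example, any two labeled packings of the same unit disks in a square of side $L$ are connected in a square of side $L+O(1)$.

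For fixed $k$, the order $D$ is optimal. If four axis-parallel unit squares translate in $[0,S]^2$ with $S<3$, each has exactly one point of $\{S/3,2S/3\}^2$ in its interior and keeps it. They therefore cannot be permuted.

The next result allows all shapes to differ.

**Corollary 1.** *For every $a\in(0,1/2]$ there are $c_a,\gamma_a>0$ with the following property. Let each obstacle have diameter at most $D$ and contain a disk of radius $aD$. Then any two layouts in a square of side $L\ge D$ are joined by a collision-free motion with margin $c_aL(D/L)^{\gamma_a}$.*

*Proof.* See Appendix B.

In a large room, a vanishing fraction of extra area thus makes every layout of such obstacles reachable.

### B. Online Environment Optimization

We now let the obstacles yield while the agents travel.

**Assumption 1.** The obstacles, the disks $B(s_i,r_i)$ and the disks $B(d_i,r_i)$ are pairwise disjoint subsets of $\Omega$.

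The gaps may be arbitrarily narrow. A *gap path* of $A_i$ is a polygonal path in $\Omega$ from $s_i$ to $d_i$ that avoids the obstacles and the start and destination disks of the other agents. It is a path for a point, and the agent need not fit along it. Gap paths always exist: take any path in $\Omega$, go around each set it meets along a slightly larger convex curve, and approximate the result by a polygonal path.

**Theorem 2.** *Under Assumption 1, choose any gap paths and any order of the agents. Let $\kappa_i$ be the sum of the absolute turning angles of the path of $A_i$. There is a collision-free motion with margin $\hat r$ in which the agents travel one at a time in this order. During the trip of $A_i$:*

*(i) the center of $A_i$ follows its gap path exactly;*

*(ii) every other body stays within distance $r_i$ of its position before the trip, and returns to it;*

*(iii) every other body travels a total distance of at most $(2+\pi+\kappa_i)r_i$.*

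*Proof.* See Appendix C.

None of these bounds involves the number, shapes or spacing of the obstacles. Waiting agents yield just as obstacles do. For bounded convex $\Omega$ with perimeter $P$, the margin has area $P\hat r+\pi\hat r^2$, independently of $n$. Unlike in [1], the location of the free area matters: a rigid partition spanning a rectangular room blocks an agent however much area is free.

We can also determine how small the displacements can be in each instance.

**Corollary 2.** *Let $\Omega=\mathbb R^2$, and let there be one agent, of radius $r$, satisfying Assumption 1. Let $\omega^*$ be the supremum, over paths from its start to its destination, of the distance between the path and the initial obstacles. Over all collision-free motions that bring the agent to its destination, the infimum of the largest displacement of any obstacle at any time equals*
$$\max\{r-\omega^*,\,0\}.$$

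*Proof.* See Appendix D.

The lower bound holds even if obstacles may pass through one another. Forbidding collisions between obstacles therefore costs nothing for this objective. For polygons, $\omega^*$ can be computed in polynomial time from the Voronoi diagram [18].

## IV. Completeness of Prioritized System

A wider margin can be shared among agents. As in [1], we give the resource to higher priorities first.

**Theorem 3.** *Under Assumption 1, let $W\ge\hat r$ and $b=\lfloor W/\hat r\rfloor$. Let each agent have a gap path of length at most $\ell$ with at most $q$ segments. There is a collision-free motion with margin $W$ and all speeds at most $v$ such that*
$$T_i\le\Big\lceil\frac ib\Big\rceil\,\frac{\ell+60\,q\,b\,(m+n)\,W}{v},\qquad i=1,\dots,n. \tag{1}$$
*It ends with all agents at their destinations and all obstacles at their initial positions.*

*Proof.* See Appendix E.

The second term in the numerator pays for yielding. It is independent of the path lengths and gap widths. The first term cannot be improved in general.

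**Theorem 4.** *Let $n\ge1$, $r>0$, $W\ge0$, $\varepsilon>0$ and $b=\lfloor W/r\rfloor$. For every sufficiently large $\ell$, there is an instance satisfying Assumption 1 with $n$ agents of radius $r$, $4n+1$ rectangular obstacles, and three-segment gap paths of length at most $\ell$. In every collision-free motion of this instance with margin $W$:*

*(i) if $b=0$, no agent reaches its destination;*

*(ii) if $b\ge1$ and the agents have speed at most $v$, then $\max_{j\le i}T_j\ge(1-\varepsilon)\dfrac ib\dfrac\ell v$ for every $i$.*

*Proof.* See Appendix F.

Part (i) shows that the margin in Theorem 2 is optimal. Part (ii) matches (1) as $\ell\to\infty$ whenever $b$ divides $i$. In the worst case, each additional radius of margin admits one more traveling agent.

## V. Methodology

We plan for small *cores* of the bodies, such as points, which pass through any gap. We then restore the removed thickness by translating the other bodies. The difficulty is to choose translations that create no new collisions.

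### A. Coherent Separating Directions

For disks, one can push radially away from the body being thickened. For general shapes, pushing along the shortest connecting segment fails. A long wall is then pushed perpendicularly, into a distant body just behind it that moves almost parallel to it. The directions must account for chains of bodies.

Let $K_1,\dots,K_N\subset\mathbb R^2$ be pairwise disjoint nonempty compact convex sets, possibly points or segments. Put $e(\theta)=(\cos\theta,\sin\theta)$. For $i\ne j$, the directions of the vectors in $K_j-K_i$ form a closed arc $[\alpha_{ij},\beta_{ij}]$ of length less than $\pi$. Write $i\to_\theta j$ if $\theta$ lies in this arc modulo $2\pi$. This means that $K_i$, moved in direction $e(\theta)$, would hit $K_j$. Let $\prec_\theta$ be the transitive closure of $\to_\theta$, and define
$$\theta_{ij}=\min\{\theta\in[\beta_{ij}-\pi,\alpha_{ij}]:\ i\prec_\theta j\},\qquad \nu_{ij}=e(\theta_{ij}+\pi/2). \tag{2}$$
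The minimum exists because the set is closed and contains $\alpha_{ij}$.

**Theorem 5.** *Each relation $\to_\theta$ is acyclic, and the unit vectors (2) have the following properties.*

*(a) $\nu_{ji}=-\nu_{ij}$, and $(y_j-y_i)\cdot\nu_{ij}\ge0$ for all $y_i\in K_i$ and $y_j\in K_j$.*

*(b) $(\nu_{lj}-\nu_{li})\cdot\nu_{ij}\ge0$ for all distinct $i,j,l$.*

*(c) Each $\nu_{ij}$ depends continuously on $(K_1,\dots,K_N)$ in the Hausdorff metric.*

*(d) Each $\nu_{ij}$ equals $e(\alpha_{pp'}+\pi/2)$ for some pair $p\neq p'$. It is unchanged if a third set that is a single point is deleted.*

*Proof.* See Appendix G.

By (a), $\nu_{ij}$ is the normal of a separating line. By (b), when $K_i$ and $K_j$ both yield to $K_l$, they do not approach each other across this line.

### B. Obstacle Policy

**Theorem 6.** *Let the cores $K_1(t),\dots,K_N(t)$ be pairwise disjoint nonempty compact convex subsets of the plane, continuous in $t$. Let the weights $w_i(t)\ge0$ be continuous, and put*
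$$u_j=\sum_{i\ne j}w_i\,\nu_{ij}. \tag{3}$$
*Then the $u_j$ are continuous, $|u_j|\le\sum_{i\ne j}w_i$, and the sets $K_j+B(w_j)+u_j$ have pairwise disjoint interiors at all times. If the cores lie in $\Omega$, these sets lie in $\Omega+B(\sum_iw_i)$.*

*Proof.* See Appendix H.

Thus, if each planned body lies in $K_j+B(w_j)$, adding $u_j$ to its position gives a collision-free motion. The policy has no memory, and all corrections vanish when the weights do. Given the arcs, it can be evaluated in polynomial time.

> **Algorithm 1: Evaluating the policy**
> 1. Compute the arcs $[\alpha_{ij},\beta_{ij}]$ from the inner common tangents of the cores.
> 2. Compute $\prec_\theta$ at each of the $N(N-1)$ angles $\alpha_{pp'}$.
> 3. Take the minimum in (2) over these angles, which suffices by Theorem 5(d).
> 4. Return the translations (3).

### C. Constraint Guarantees

Under (3), even distant obstacles move. A lower bound on the gaps confines the motion.

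**Corollary 3.** *In Theorem 6, let the cores have diameters at most $D$ and pairwise distances greater than $g>0$, and let $\sum_iw_i\le W$ with $W>0$. Compute $\nu_{ij}$ for the sets $K_j+B(g/2)$, and put*
$$R=\frac{W(2W+D)}g,\qquad \chi_{ij}=\max\Big\{1-\frac{\operatorname{dist}(K_i,K_j)}R,\,0\Big\}.$$
*The conclusions of Theorem 6 hold for $u_j=\sum_{i\ne j}w_i\chi_{ij}\nu_{ij}$.*

*Proof.* See Appendix H.

Only bodies whose cores are within $R$ of a core of positive weight are displaced. The total deviation, which is the quantity constrained in the experiments of [1], is at most $W$ times their number.

**Remark 1.** Convexity is needed, since a C-shaped obstacle can imprison an agent. Planarity is needed for Theorem 6. To see this, let $c_1,\dots,c_4$ be the corners of a horizontal unit square in $\mathbb R^3$, indexed cyclically. Center a tiny flat disk at each $c_p$, with normal $\mu_p=e_z+\varepsilon(c_{p+1}-c_{p-1})$. Let body $p$ be the convex hull of disks $p$ and $p+1$. Consecutive bodies touch face to face, like the flaps of a box. If body 1 is thickened by a small $w$, small translations that avoid overlap must satisfy
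$$2w\le\sum_p(u_p-u_{p-1})\cdot\mu_p=\sum_p(u_p-u_{p-1})\cdot(\mu_p-e_z)\le12\varepsilon\max_p|u_p|.$$
The amplification is unbounded as $\varepsilon\to0$, and gaps much smaller than $w$ do not change this.

## VI. Conclusion

For movable convex obstacles in the plane, completeness of environment optimization does not require deformable obstacles. Under Assumption 1, one agent radius of margin is the exact worst-case threshold online, and further radii admit further agents at once. Offline, a margin $O(D\sqrt k)$ connects all layouts in a square. We have not determined whether the dependence on $k$ is necessary, or whether Corollary 1 holds without the inscribed disks. Our policy uses global information, and a decentralized version remains open.

## Appendix A: Proof of Theorem 1

We first show that a single obstacle can be carried to any vacant place. We then grow a region in which the final layout replaces the initial one. The region is chosen so that both layouts use the same supply of each shape inside it, and so that its boundary is short. Only obstacles near that boundary need storage.

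**Relocation.** Choose a reference point in the interior of each shape. Each obstacle is then $o+O$ with $0\in\operatorname{int}O$ and $O\subseteq B(D)$. Suppose that the obstacles are pairwise disjoint in an open rectangle $\Omega'$, and that $o'+O\subset\Omega'$ is disjoint from all obstacles other than $o+O$.

Give the moving obstacle the core $x+\lambda O$ and weight $(1-\lambda)D$, and note that $O\subseteq\lambda O+B((1-\lambda)D)$. Every other obstacle is its own core, with weight zero. Decrease $\lambda$ from 1 to 0 at $x=o$. Move $x$ to $o'$ inside $\Omega'$, avoiding the other obstacles. Then increase $\lambda$ to 1. By Theorem 6, this relocates the obstacle within $\Omega'+B(D)$ and returns all others to their places. If rotations are allowed, the obstacle can turn about $x$ while $\lambda=0$.

**Cells.** Let the square be $[0,L]^2$. Continuously multiply all reference positions by a factor growing slightly above 1. If $\nu$ is a separating normal from $o+O$ to $\tilde o+\tilde O$, then $(\tilde o-o)\cdot\nu>0$, so their separation strictly increases. We may thus assume that both layouts consist of pairwise disjoint obstacles in a square of side $L'=L+3D$. Call the places they occupy *initial slots* and *final slots*.

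Divide this square into $N\times N$ cells of side in $(2D,4D]$, with $N$ a power of two. Assign each slot to one cell containing its reference point. Two cells are *adjacent* if they share a point. Slots assigned to distinct nonadjacent cells are disjoint.

Number the cells so that those of every dyadic subsquare are consecutive. Identify cell $c$ with the interval $(c-1,c)\subset[0,N^2]$, and ignore finite sets of points. Let $P_\tau(c)$ and $P'_\tau(c)$ count the initial and final slots of shape $\tau$ in cell $c$. Let $f_\tau$ be the step function with values $P'_\tau(c)-P_\tau(c)$. Call $X\subseteq[0,N^2]$ *balanced* if $\int_Xf_\tau=0$ for all $\tau$. The whole interval is balanced.

**Balanced regions.** The Hobby–Rice theorem [17] states the following. Given $p$ integrable real functions on an interval, one can cut it at no more than $p$ points and distribute the pieces between two sets so that each function has the same integral over both.

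Apply it to $\mathbf 1_X$ and the functions $\mathbf 1_Xf_\tau$. This splits a balanced set $X$ into two balanced sets of equal length, using at most $k+1$ cuts. Repeat from $[0,N^2]$ down to the least depth $z\ge0$ with $2^{-z}N\le\sqrt k$. A set at depth $j$ has length $2^{-j}N^2$ and consists of at most $(j+1)(k+1)$ intervals.

List the leaves of this binary tree in order as $Y_1,\dots,Y_Z$, and put $X_t=Y_1\cup\dots\cup Y_{t-1}$. At stage $t\in\{1,\dots,Z\}$, call a cell

- *new* if it and all adjacent cells are contained in $X_t$;
- *old* if it is disjoint from $X_t\cup Y_t$;
- a *seam cell* otherwise.

At stage 0 all cells are old, and at stage $Z+1$ all are new.

**There are $O(N\sqrt k)$ seam cells at each stage.** If $z=0$, this follows from $N^2\le N\sqrt k$. Let $z\ge1$. The set $X_t$ is a union of at most one tree set from each depth. Let $\mathcal I$ consist of the intervals of these sets and of $Y_t$. By Cauchy–Schwarz,
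$$\sum_{I\in\mathcal I}\big(1+\sqrt{|I|}\big)\le2\sum_{j=0}^z\Big[(j+1)(k+1)+N\sqrt{(j+1)(k+1)2^{-j}}\Big]=O(N\sqrt k). \tag{4}$$
Here $k(z+1)^2=O(N\sqrt k)$ because $2^{z-1}<N/\sqrt k$.

Every seam cell meets some $I\in\mathcal I$. At most $2|\mathcal I|$ cells contain an endpoint of such an interval, and at most $|Y_t|\le N\sqrt k$ cells lie in $Y_t$. Every remaining seam cell lies in some $I\subseteq X_t$ and has an adjacent cell not contained in $I$.

The whole cells in $I$ split into maximal dyadic squares, at most six of each size, each with at most $\sqrt{|I|}$ cells per side. The seam cell lies on the rim of its square. These rims contain at most $\sum_{2^j\le\sqrt{|I|}}24\cdot2^j\le48\sqrt{|I|}$ cells. The claim follows from (4).

**Storage.** A *bay* is an open square of side $7D$. It can hold a translated copy of the initial slots of one cell, or of its final slots. Beside the square, build two *depots*, each with two bays for every seam cell of the largest stage, and add one spare bay. Columns of $\lceil N/4\rceil$ bays have height at most $L'+7D$, and $O(\sqrt k)$ columns suffice. Hence everything lies in an open rectangle $\Omega'$ within $O(D\sqrt k)$ of the original square.

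The arrangement of stage $t$ fills the initial slots of old cells and the final slots of new cells. It puts the remaining obstacles in depot $t\bmod2$. To check that this is possible for $1\le t\le Z$, let $\xi_c$ be the fraction of cell $c$ in $X_t$. Since $X_t$ is balanced, the number of obstacles of shape $\tau$ equals
$$\sum_c\big[\xi_cP'_\tau(c)+(1-\xi_c)P_\tau(c)\big].$$
New cells have $\xi_c=1$ and old cells have $\xi_c=0$. The number left over is therefore nonnegative and at most $\sum_{c\text{ seam}}(P_\tau(c)+P'_\tau(c))$. Copies of the seam cells' slots accommodate them.

**Completeness.** New cells stay new. A cell that is new at stage $t+1$ is neither equal nor adjacent to one that is old at stage $t$. Consecutive stages use different depots. Hence all distinct slots used in two consecutive stages are pairwise disjoint.

Both stages use equally many slots of each shape, so single relocations lead from one to the next. At stage $Z+1$, all final slots are filled. Exchanges through the spare bay correct the labels and, if applicable, the orientations. Reversing the dilation finishes the motion. ∎

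## Appendix B: Proof of Corollary 1

We enclose the obstacles in polygons of few shapes. Scale to $D=1$, and choose reference points with $B(a)\subseteq O_j\subseteq B(1)$.

By comparing areas, in either layout at most $13/a^2$ reference points lie within distance 3 of a given one. Choose a separating line for each pair of obstacles this close. In the coordinates of $O_j$, intersect $[-1,1]^2$ with its half-planes from both layouts. This gives a polygon $Q_j\supseteq O_j$ with at most $s=4+\lceil26/a^2\rceil$ vertices. The placed polygons have disjoint interiors in both layouts: close pairs are separated by the chosen lines, and other pairs have disjoint enclosing squares.

For $\varepsilon\in(0,1]$, round each vertex of $(1+\varepsilon)Q_j$ to a nearest point of $\varepsilon a\mathbb Z^2$, and let $Q'_j$ be the convex hull. Rounding changes the support function by at most $\varepsilon a$, and the support function of $Q_j$ is at least $a$. Thus
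$$Q_j\subseteq Q'_j\subseteq(1+2\varepsilon)Q_j\subseteq[-3,3]^2 .$$
There are at most $(7/(\varepsilon a))^{2s}$ possible polygons $Q_j'$.

Dilate the reference positions of both layouts by $1+2\varepsilon$. The polygons $Q'_j$ then form two layouts in $[-3,(1+2\varepsilon)L+3]^2$. Move them by Theorem 1, each carrying its obstacle. The total margin is $O(\varepsilon L+(7/(\varepsilon a))^s)$. Taking $\varepsilon=L^{-1/(s+1)}$ proves the claim with $\gamma_a=1/(s+1)$. ∎

## Appendix C: Proof of Theorem 2

It suffices to treat one trip, with radius $r$, start $s$, destination $d$ and total turning $\kappa$. Let $K_j$ denote the other bodies at rest. For $x$ on the gap path, apply Theorem 5 to these sets together with $\{x\}$. Write $\nu_j(x)$ for the normal from $\{x\}$ to $K_j$.

**The motion.** First keep the agent at $s$ and displace each $K_j$ by $w\nu_j(s)$, with $w$ increasing from 0 to $r$. By Theorem 6, these bodies do not collide with one another. They also avoid the agent. Indeed, each $y\in K_j$ has $(y-s)\cdot\nu_j(s)\ge0$, so
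$$|y+w\nu_j(s)-s|\ge|y-s|>r.$$
Next move the agent's center $x$ along the path, displacing each $K_j$ by $r\nu_j(x)$. This is Theorem 6 with weight $r$ on $\{x\}$ and zero elsewhere. Finally, perform the first phase in reverse at $d$. This proves (i), (ii) and the margin bound.

**Distance traveled.** The first and last phases contribute $2r$. It remains to show that $\nu_j(x)$ traces a curve of length at most $\pi+\kappa$.

Fix a segment of the path with direction $e(\varphi)$, and put $f=e(\varphi+\pi/2)$. Take points $x$ and $x'=x+te(\varphi)$ on it, with $t>0$, and add both to the bodies at rest. By Theorem 5(d), the normals from them to $K_j$ are still $\nu_j(x)$ and $\nu_j(x')$.

We claim that $\nu_{xx'}=f$ for all sufficiently small $t$, uniformly on the segment. Otherwise there are pairs with $t\to0$ for which $x\prec_\theta x'$, for some $\theta$, through a chain of one or more bodies at rest. Pass to a subsequence on which the chain is fixed, $\theta$ converges, and $x,x'$ converge to a point $x_0$ of the segment. Each link persists in the limit. This gives a cycle through $\{x_0\}$, contradicting acyclicity.

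Theorem 5(a) and (b) now give $\nu_j(x')\cdot f\le\nu_j(x)\cdot f$. So the unsigned angle $\psi\in[0,\pi]$ between $\nu_j(x)$ and $f$ is nondecreasing along the segment. While $0<\psi<\pi$, the continuous vector $\nu_j$ stays in one half-circle. The length it traces therefore equals the increase of $\psi$.

At a corner of the path, $\psi$ changes by at most the turning angle. Its total increase along the segments is thus at most $\pi+\kappa$. ∎

## Appendix D: Proof of Corollary 2

Suppose that no obstacle is ever displaced by more than $\delta$. The agent's center stays at least $r$ from the displaced obstacles, hence at least $r-\delta$ from the initial ones. Thus $\delta\ge r-\omega^*$.

Conversely, $\omega^*>0$ because gap paths exist. Choose $0<\omega<\min\{\omega^*,r\}$ and a path at distance greater than $\omega$ from the obstacles. Apply Theorem 6 with the core $B(x,r-w)$ and weight $w$ for the agent, and weight zero for the obstacles. Raise $w$ from 0 to $r-\omega$ at the start, follow the path, and lower $w$ to 0 at the destination. All displacements are at most $r-\omega$. Let $\omega\to\min\{\omega^*,r\}$. ∎

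## Appendix E: Proof of Theorem 3

We serve the agents in priority order, in rounds of at most $b$ *active* agents. It suffices to construct one round and bound its duration.

**The motion.** Parametrize each active gap path at constant speed by $t\in[0,1]$, and subdivide one segment. Its graph in space-time has at most $q$ interior vertices, and every segment has one as an endpoint. Perturb these vertices slightly into general position. Segments of different agents are then non-coplanar in $\mathbb R^3$, hence disjoint. We obtain gap paths $x_i(t)$ with $|\dot x_i|\le\ell+\hat r$ that are never at the same point at the same time.

Give each active agent the core $B(x_i,(1-\lambda)r_i)$ and weight $\lambda r_i$. All other bodies are their own cores, with weight zero. Raise $\lambda$ from 0 to 1 at $t=0$, run $t$ from 0 to 1, and lower $\lambda$ to 0. The cores stay disjoint and the weights sum to at most $W$. Theorem 6 gives a collision-free round with margin $W$, after which all inactive bodies are back in place.

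**Rotation of the normals.** Let $\Theta$ be the variation of $\alpha_{pp'}$ accumulated so far, summed over all ordered pairs. At most $2b(m+n)$ pairs involve an active agent, and the others contribute nothing.

In the first and last phases, the arcs of a pair are nested, so $\alpha_{pp'}$ varies by at most $\pi$ in each. In the middle phase, $K_{p'}-K_p$ translates along at most $2q+1$ segments. On each segment it sweeps a compact convex set that avoids the origin, so all its directions lie in one open half-circle. The times at which it meets a given convex cone form an interval. Hence the sublevel sets of $\alpha_{pp'}$ are intervals, and its variation on the segment is at most $2\pi$. At the end of the round,
$$\Theta\le2b(m+n)\big(2\pi+2\pi(2q+1)\big)\le16\pi\,q\,b\,(m+n).$$

Over any part of the round, the range of $\nu_{ij}$ is connected by Theorem 5(c). By (d), it is covered by the ranges of the vectors $e(\alpha_{pp'}+\pi/2)$. So $\nu_{ij}$ changes by at most the increase of $\Theta$.

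**Timing.** Let $\Lambda\le2$ be the accumulated variation of $\lambda$. By (3), over any part of the round the position of each body changes by at most the increase of
$$(\ell+\hat r)\,t+W(\Lambda+\Theta).$$
This quantity is continuous and strictly increasing. Use it, divided by $v$, as the clock. All speeds are then at most $v$. The round lasts at most $(\ell+3W+16\pi qb(m+n)W)/v$, which gives (1). ∎

## Appendix F: Proof of Theorem 4

**The instance.** Choose $\eta>0$ with $2W+\eta<2(b+1)r$. Put
$$h=2W+\eta+3r,\qquad \sigma=2W+\eta+6r,\qquad S=\ell-3r-h-\eta,$$
with $\ell$ so large that $S-\sigma>\max\{0,(1-\varepsilon)\ell\}$.

Stack $n+1$ horizontal *planks* of size $(3S+6r)\times h$. Between consecutive planks put a row of three *blocks* of size $S\times h$, separated by two pockets of width $3r$. Let $s_i$ and $d_i$ be the centers of the left and right pockets of row $i$. Leave small vertical gaps, so that everything fits in an open rectangle $\Omega$ of size $(3S+6r+\eta)\times((2n+1)h+\eta)$. Passing over the middle block gives a three-segment gap path of length at most $\ell$.

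**Invariants.** Every motion with margin $W$ stays in a rectangle with horizontal extent $[0,3S+\sigma]$ and height $(2n+1)h+2W+\eta$. Each plank always covers the abscissas $[\sigma,3S]$, so it overlaps horizontally with every plank and block. The planks therefore keep their vertical order, and each block stays between its two planks.

Let $h_i\ge h$ be the distance between the planks around row $i$. Then
$$\sum_i(h_i-h)\le2W+\eta<2(b+1)r. \tag{5}$$
In particular $h_i<2h$, so the blocks of a row cannot overlap horizontally. Its first block always covers $[\sigma,S]$, and its second covers $[S+\sigma,2S]$.

**Counting.** The abscissa of the center of $A_i$ starts in $[S,S+\sigma]$, and that of $d_i$ is at least $2S$. Until it first leaves $(\sigma,2S)$, the center stays between its two planks. Before that moment it must cross $(\sigma,S)$ or $(S+\sigma,2S)$.

While it is in one of these intervals, the vertical line through the center meets both the agent and a block, so $h_i\ge h+2r$. By (5), this holds for at most $b$ rows at once. For $b=0$, this proves (i). For $b\ge1$, each agent spends time at least $(S-\sigma)/v$ in this state before arriving. Hence $b\max_{j\le i}T_j\ge i(S-\sigma)/v$, which proves (ii). ∎

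## Appendix G: Proof of Theorem 5

We complete each $\prec_\theta$ to a total order, show that each pair keeps its order on exactly a half-circle of directions, and integrate over $\theta$. The first two steps below are classical [12]–[14], and we include their short proofs.

Let $I_i=\{y\cdot e(\theta+\pi/2):y\in K_i\}$, and write $I<I'$ if $\max I<\min I'$. A vector of direction $\varphi$ has a projection with the sign of $\sin(\varphi-\theta)$. This gives three facts for $i\ne j$.

- **(F1)** $I_i$ meets $I_j$ if and only if $i\to_\theta j$ or $j\to_\theta i$, and these never both hold.
- **(F2)** If $\theta\in(\beta_{ij}-\pi,\alpha_{ij})$, then $I_i<I_j$. If $\theta=\alpha_{ij}$, then $\max I_i\le\min I_j$.
- **(F3)** If $\theta=\beta_{ij}$, then $\max I_j\le\min I_i$.

We omit $\theta$ when it is fixed.

**Acyclicity.** Take a shortest directed cycle. By (F1), it has at least three members. Let $j$ be a member with the smallest $\max I_j$, with predecessor $i$ and successor $l$. Both $I_i$ and $I_l$ contain $\max I_j$. So one line of direction $e(\theta)$ meets $K_i,K_j,K_l$, necessarily in this order. Then $i\to l$, which shortens the cycle, a contradiction.

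**Total orders.** Write $i\lhd j$ if $i$ and $j$ are incomparable under $\prec$ and $I_j<I_i$. This relation is transitive. Indeed, let $i\lhd j\lhd l$, so that $I_l<I_j<I_i$. Suppose that a chain joins $i$ and $l$, in either direction. The union of its intervals is an interval containing $I_j$. So some member $p$ satisfies $p=j$, $p\to j$ or $j\to p$. Then $j$ is comparable with an end of the chain, a contradiction.

Let $\sqsubset_\theta$ be the union of $\prec_\theta$ and $\lhd$. It relates each pair in exactly one way. A directed triangle would have two consecutive edges of the same kind, which transitivity excludes. Hence $\sqsubset_\theta$ is a total order. By construction, $\sqsubset_{\theta+\pi}$ is its reverse.

**Chains persist under rotation.** Let $\theta\in(\beta_{ij}-\pi,\alpha_{ij})$ and $i\prec_\theta j$. Take a shortest chain $i=p_0\to\dots\to p_z=j$, and write $J_a=I_{p_a}$. We claim:

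> (P) For all sufficiently small $\eta>0$, the angle $\theta+\eta$ lies in the interior of the arc of every link of this chain.

By (F2), $J_0<J_z$, so $z\ge2$. Nonconsecutive intervals of the chain are disjoint, since otherwise (F1) gives a shorter chain or a cycle. Thus $J_0\cup\dots\cup J_a$ and $J_{a+2}\cup\dots\cup J_z$ are disjoint intervals containing $J_0$ and $J_z$, respectively. It follows that $J_a<J_{a+2}$ for $0\le a\le z-2$.

Consider the link $p_a\to p_{a+1}$. If $a\le z-2$, then $J_{a+1}$ meets $J_{a+2}$, so $\max J_{a+1}>\max J_a$. If $a=z-1$, then $J_a$ meets $J_{a-1}$, so $\min J_a<\min J_{a+1}$. In both cases $\max J_{a+1}>\min J_a$. By (F3), $\theta$ is not the terminal endpoint of the arc of this link. This proves (P).

**Half-circles and part (a).** The set in (2) is closed. It omits $\beta_{ij}-\pi$, where $j\to i$. By (P), it extends to the right from each of its points below $\alpha_{ij}$. It therefore equals $[\theta_{ij},\alpha_{ij}]$.

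Hence $i\sqsubset_\theta j$ on $[\theta_{ij},\beta_{ij}]$. On $(\beta_{ij}-\pi,\theta_{ij})$ we have $I_i<I_j$ and $i\not\prec_\theta j$, so $j\sqsubset_\theta i$. Since a half-turn reverses the order,
$$i\sqsubset_\theta j\iff\theta\in[\theta_{ij},\theta_{ij}+\pi)\pmod{2\pi}. \tag{6}$$
This gives $\nu_{ji}=-\nu_{ij}$. The separation inequality is (F2) at $\theta=\theta_{ij}$.

**Part (b).** By (6), $i\sqsubset_\theta j$ implies $e(\theta)\cdot\nu_{ij}\ge0$, and
$$\nu_{ij}=\frac12\int_0^{2\pi}\mathbf 1[i\sqsubset_\theta j]\,e(\theta)\,d\theta .$$
Consequently,
$$(\nu_{lj}-\nu_{li})\cdot\nu_{ij}=\frac12\int_0^{2\pi}\big(\mathbf 1[l\sqsubset_\theta j]-\mathbf 1[l\sqsubset_\theta i]\big)\;e(\theta)\cdot\nu_{ij}\,d\theta .$$
Where the difference of indicators is $1$, we have $i\sqsubset_\theta l\sqsubset_\theta j$, so $e(\theta)\cdot\nu_{ij}\ge0$. Where it is $-1$, we have $j\sqsubset_\theta l\sqsubset_\theta i$, so $e(\theta)\cdot\nu_{ij}\le0$. The integrand is therefore nonnegative.

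**Part (c).** Take a sequence of disjoint families converging to the given one. All arc endpoints converge, for suitable real representatives. Along a subsequence on which the minimum in (2) converges and a witnessing chain is fixed, that chain persists in the limit. So the lower limit of the minima is at least $\theta_{ij}$.

If $\theta_{ij}=\alpha_{ij}$, the upper limit is at most $\theta_{ij}$ because the arc endpoints converge. Otherwise, (P) gives a chain whose arcs contain $\theta_{ij}+\eta$ in their interiors, for all small $\eta>0$. For each such $\eta$, this remains true in all sufficiently close families. So the upper limit is again at most $\theta_{ij}$.

**Part (d).** Take a chain from $i$ to $j$ at $\theta_{ij}$. If $\theta_{ij}$ were not the initial endpoint of the arc of some link, the chain would persist at slightly smaller angles, contradicting (2). Finally, if $K_l$ is a point and $p\to l\to p'$, then $p\to p'$. Deleting $K_l$ therefore leaves $\prec_\theta$ unchanged on the other sets. ∎

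## Appendix H: Proofs of Theorem 6 and Corollary 3

**Theorem 6.** Continuity follows from Theorem 5(c). The bound on $|u_j|$ and the containment follow from the triangle inequality. By Theorem 5(a) and (b),
$$(u_j-u_i)\cdot\nu_{ij}=w_i+w_j+\sum_{l\ne i,j}w_l\,(\nu_{lj}-\nu_{li})\cdot\nu_{ij}\ \ge\ w_i+w_j .$$
A line with normal $\nu_{ij}$ weakly separates $K_i$ from $K_j$. A parallel line therefore weakly separates $K_i+B(w_i)+u_i$ from $K_j+B(w_j)+u_j$. ∎

**Corollary 3.** Only disjointness needs a new argument. Each displaced and thickened set lies within $W$ of its core, so we may assume $\operatorname{dist}(K_i,K_j)\le2W$. Then $1-\chi_{ij}$ and all $|\chi_{lj}-\chi_{li}|$ are at most $(2W+D)/R=g/W$. For $l\ne i,j$, Theorem 5(b) gives
$$(\chi_{lj}\nu_{lj}-\chi_{li}\nu_{li})\cdot\nu_{ij}=\chi_{lj}(\nu_{lj}-\nu_{li})\cdot\nu_{ij}+(\chi_{lj}-\chi_{li})\,\nu_{li}\cdot\nu_{ij}\ge-\frac gW .$$
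Summing with the weights yields $(u_j-u_i)\cdot\nu_{ij}\ge w_i+w_j-g$. Since $\nu_{ij}$ separates the enlarged cores, $K_i$ and $K_j$ have a gap of at least $g$ in this direction, which makes up the difference. ∎
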